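# How far can a diffusion matrix convexify score matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

The score matching loss of a heavy-tailed location model is far from convex. Gong and Li (2021) interpreted the diffusion matrix of *diffusion score matching* (DSM) through normalizing flows, and reshaped the loss with flows that move with the location parameter. We determine the limits of this method. For the Student-t model with $\nu$ degrees of freedom on $\mathbb R^D$, such a diffusion matrix can make the loss coercive exactly when $\nu>D$, convex and coercive exactly when $\nu>D+2$, and strongly convex exactly when $\nu>D+4$. The same thresholds hold for the population loss. They come from a general criterion, integrability against the square root of the density. No radial or autoregressive flow, and hence no flow of the line, makes the Student-t loss convex and coercive for every data set. For $D\ge2$ we nevertheless construct flows that attain all three thresholds. Finally, we show that training with a frozen diffusion matrix, whose convergence was left open, diverges from distant starting points for both designs of Gong and Li.

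## 1. Introduction

Score matching (Hyvärinen, 2005) fits a density without its normalizing constant. For heavy-tailed models, however, the true parameter lies in a narrow valley of the loss, and gradient descent started outside the valley moves away from it. Barp et al. (2019) introduced a diffusion matrix to adapt the loss to the model. Gong and Li (2021) showed that taking this matrix to be the inverse Jacobian of a flow amounts to score matching after the flow. They proposed the flow that sends the model to a Gaussian, and observed numerically that it gives a well-behaved loss for one-dimensional Student-t models. They left open its behaviour beyond this example, and the convergence of training when the diffusion is held fixed in each gradient step.

Later theory has mostly concerned variance (Koehler et al., 2022; Qin & Risteski, 2023). Kume and Walker (2026) also recommend Gaussianizing transformations, on heuristic grounds. Feng et al. (2024) use score matching to select a convex regression loss, and Tyurin (2026) obtains global convergence for Gaussian mixtures by reversing the Fisher divergence. Zhang et al. (2023) point out that some diffusion matrices come from no flow. To our knowledge, it has not been determined which losses a diffusion matrix or a flow can produce.

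We study this question for location models. Our contributions are:

- We prove that a coercive DSM loss is integrable against $\sqrt p$, whatever the diffusion matrix. For Student-t models this extends to the population loss.
- We prove a converse for radial models. Every increasing radial loss that passes this test is a DSM loss up to a constant, and for $D\ge2$ it is produced by a flow.
- We show that radial and autoregressive flows obey a much stronger bound, which is sharp for radial flows.
- We show that the loss of the Gaussian flow has no minimizer when $D>\nu$. We also show that training with a frozen diffusion can diverge, and give a diffusion that repairs it.

## 2. Background: the DSM surrogate loss

### 2.1. Diffusion matrices that move with the parameter

Let $p$ be a smooth positive density on $\mathbb R^D$ that vanishes at infinity. Write $s=\nabla\log p$ and $X\sim p$. The model is $p_\theta(x)=p(x-\theta)$.

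A *diffusion* is a $C^1$ field $m$ of invertible matrices, and $A=mm^\top$. A *flow* is a $C^2$ diffeomorphism $T$ of $\mathbb R^D$ onto $\mathbb R^D$, and its diffusion is $m=(\nabla T)^{-1}$. As in both designs of Gong and Li, the model $p_\theta$ is paired with $m(x-\theta)$. The DSM loss on data $x_1,\dots,x_n$ is then $\frac1n\sum_i\rho(x_i-\theta)$, where

$$
\rho=\tfrac12 s^\top As+\nabla\cdot(As)=\frac{\nabla\cdot(\sqrt p\,As)}{\sqrt p}. \tag{1}
$$

The second form is classical for $A=I$ (see Dawid & Musio, 2014). Since the diffusion depends on $\theta$, this loss is a surrogate for the diffusion Fisher divergence.

A function is *coercive* if it tends to $+\infty$ at infinity. The empirical loss is convex, or coercive, for every data set exactly when $\rho$ is. If $\rho$ is not convex, nearly coincident observations show that the empirical loss is non-convex with positive probability for every $n$. With true parameter $\theta^*$, the population loss is

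$$
L(z)=\mathbb E\,\rho(X-z),\qquad z=\theta-\theta^*.
$$

Statements about $L$ always assume $\mathbb E|\rho(X)|<\infty$.

We write $r=|x|$ and $\langle x\rangle=(1+r^2)^{1/2}$, and identify radial functions with their profiles. We call $p$ *radially unimodal* if $s(x)=-u(r)x/r$, where $u(|x|)/|x|$ extends to a smooth positive function on $\mathbb R^D$. Positive constants $c,C$ may change from line to line.

### 2.2. Motivating example: Student-t distribution

After rescaling, the Student-t density is

$$
p\propto\langle x\rangle^{-\alpha},\qquad \alpha=\nu+D,\qquad u(r)=\frac{\alpha r}{1+r^2}.
$$

Both $s$ and $\nabla s$ vanish at infinity. With a diffusion that does not depend on $\theta$, the empirical loss therefore tends to zero as $|\theta|\to\infty$ and cannot be coercive.

Gong and Li compare two moving diffusions in dimension one, and we use their radial extensions. The *manual diffusion*, adapted from Barp et al., is $m=(1+r^2/b)I$ with $b>0$. On the line it comes from a map with bounded range, so it is not a flow in our sense. The *Gaussian flow* is $T(x)=R(r)x/r$, where $R$ is the increasing function for which $T(X)\sim\mathcal N(0,I)$.

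Both designs look successful at $\nu=5$, $D=1$. We ask how much a better design could achieve.

## 3. The losses that a diffusion matrix can produce

### 3.1. A bound for every diffusion

**Theorem 3.1.** *Let $m$ be any diffusion.*

*(a) If $\rho$ is coercive, then $\int\rho_+\sqrt p\,dx<\infty$.*

*(b) If $p$ is a Student-t density and $L$ is coercive, then $\int L_+\sqrt p\,dx<\infty$.*

*Proof of (a).* By Sard's theorem, almost every $t>0$ is a regular value of $p$. For such $t$, the set $\{p>t\}$ is bounded and has outer normal $-s/|s|$. Equation (1) gives

$$
\int_{\{p>t\}}\rho\sqrt p\,dx=-\int_{\{p=t\}}\sqrt p\,\frac{s^\top As}{|s|}\,dS\le0. \tag{2}
$$

The negative part of $\rho$ is continuous with compact support. Letting $t\downarrow0$ gives $\int\rho_+\sqrt p\le\int\rho_-\sqrt p<\infty$. ∎

Part (b) needs a separate argument, because an oscillating $\rho$ can have a coercive average. The proof is in Appendix A.

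### 3.2. Attaining the bound

**Theorem 3.2.** *Let $p$ be radially unimodal. Let $\ell$ be smooth, radial, coercive and strictly increasing in $r$, with $\int\ell_+\sqrt p<\infty$. Put $C_\ell=\int\ell\sqrt p\big/\int\sqrt p$.*

*(a) There is a smooth scalar diffusion with $\rho=\ell-C_\ell$.*

*(b) If $D\ge2$, there is a smooth flow with $\rho=\ell-C_\ell$.*

*Proof of (a).* Put $v(r)=r^{D-1}\sqrt{p(r)}$. If $As=w(r)s$, then (1) reads

$$
\rho=-(vuw)'/v. \tag{3}
$$

We integrate this equation, as one does to obtain a Stein kernel. For the target $\rho=\ell-C_\ell$, set

$$
W(r)=-\int_0^r\rho v\,dt=\int_r^\infty\rho v\,dt,\qquad w=\frac{W}{uv}. \tag{4}
$$

The target is strictly increasing and has $v$-integral zero, so $W>0$ on $(0,\infty)$. Moreover,

$$
w(x)=-\frac{r}{u(r)\sqrt{p(x)}}\int_0^1(\rho\sqrt p)(tx)\,t^{D-1}dt.
$$

Hence $w$ is smooth at the origin, where it is positive because $\rho(0)<0$. Take $m=\sqrt w\,I$. ∎

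The radial map

$$
T_0(x)=R(r)\frac xr,\qquad R(r)=\int_0^r w^{-1/2}dt, \tag{5}
$$

is a smooth diffeomorphism onto its image. It also has $As=ws$, so it produces the same loss. It is a flow only if $R(\infty)=\infty$, and this often fails.

To prove (b), we send the spheres $|x|=r$ to surfaces that expand alternately on one side and on the other. The side at rest carries the flux $W$ that the loss requires, while the other side moves outwards. The proof is in Appendix B.

### 3.3. Radial and autoregressive flows

A flow is *radial* if $T(x)=R(r)x/r$. It is *autoregressive* if each $T_i$ depends only on $x_1,\dots,x_i$. Every flow of the line is autoregressive. The next bound requires no symmetry of $p$.

**Theorem 3.3.** *Let $N(x)=|x|$ if $T$ is a radial flow, and $N(x)=x_1$ if $T$ is an autoregressive flow. For large integers $k$, define $r_k$ by $\mathbb P(N(X)>r_k)=e^{-k}$. If $\rho(x)\ge\ell(|x|)$ for large $|x|$, with $\ell$ positive and nondecreasing, then*

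$$
\sum_k\ell(r_k)^{-1/2}=\infty.
$$

*Proof.* We use the energy inequality behind the decay estimates of Agmon (1982). For a compactly supported Lipschitz function $g$, integration by parts in (1) gives

$$
\mathbb E[\rho g^2]=-\mathbb E\left[\tfrac12g^2s^\top As+2g\,\nabla g^\top As\right]\le2\,\mathbb E[\nabla g^\top A\nabla g].
$$

For $g=G\circ T$, the right side equals $2\,\mathbb E|\nabla G(T(X))|^2$.

After a reflection, which does not change $A$, we have $N(T(x))=R(N(x))$ with $R$ increasing to $+\infty$. Put $\delta_k=R(r_{k+1})-R(r_k)$. Let $G(y)$ equal $0$ for $N(y)\le R(r_k)$, equal $1$ for $N(y)\ge R(r_{k+1})$, and be affine in $N(y)$ in between.

Apply the inequality to $G(y)\zeta(y/M)$, where $\zeta$ is a smooth cutoff equal to $1$ near the origin, and let $M\to\infty$. For large $k$ we have $\rho\ge0$ on the support of $G\circ T$, so Fatou's lemma gives

$$
\ell(r_{k+1})\,e^{-k-1}\le2e^{-k}/\delta_k^2.
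$$

Thus $\delta_k\le\sqrt{2e/\ell(r_{k+1})}$, whereas $\sum_k\delta_k=\infty$. ∎

For polynomial growth this gives an exact criterion. It has the form of Krein's logarithmic integral from the moment problem.

**Proposition 3.1.** *Let $p$ be radially unimodal with $ru(r)$ nondecreasing, and let $\beta>0$. A radial flow with $\rho\ge c|x|^\beta-C$ exists if and only if*

$$
\int_1^\infty\frac{-\log p(r)}{r^{1+\beta/2}}\,dr=\infty. \tag{6}
$$

*In that case one can have $\rho=\langle x\rangle^\beta-C$. Condition (6) is also necessary for autoregressive flows.*

The proof is in Appendix C. For example, if $p\propto\exp(-\langle x\rangle^\gamma)$, a radial flow can make $\rho$ convex and coercive exactly when $\gamma\ge1/2$. For $D\ge2$, a general flow can do so for every $\gamma>0$.

Similar integral conditions govern the compact support principle for elliptic inequalities, which is also known to depend on the underlying geometry (Bianchini et al., 2018).

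### 3.4. Sharp thresholds for Student-t models

**Theorem 3.4.** *For the Student-t model, each property below is achievable exactly in the stated range.*

| Design | Loss | Coercive | Convex and coercive | Strongly convex |
|---|---|---|---|---|
| Any diffusion | $\rho$ or $L$ | $\nu>D$ | $\nu>D+2$ | $\nu>D+4$ |
| Any flow, $D\ge2$ | $\rho$ or $L$ | $\nu>D$ | $\nu>D+2$ | $\nu>D+4$ |
| Radial flow, or any flow with $D=1$ | $L$ | $\nu>D$ | $\nu>D+2$ | $\nu>D+4$ |
| Radial flow, or any flow with $D=1$ | $\rho$ | $\nu>D$ | never | never |

*Moreover, no radial or autoregressive flow has $\rho\ge c(\log r)^\gamma$ for large $r$ with $\gamma>2$. If $\nu>D$, a radial flow attains $\gamma=2$.*

The proof is in Appendix C. At $\nu=5$, no diffusion gives a convex coercive loss in dimension three or more. None gives a coercive loss in dimension five or more.

We can now compare the two existing designs with these limits.

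**Proposition 3.2.** *For the Student-t model and the Gaussian flow,*

$$
\rho(x)=\left(\frac{\nu^2-D^2}{\nu}+o(1)\right)\log|x|\qquad(|x|\to\infty),
$$

*and $L$ has the same asymptotics. For the manual diffusion, $\rho$ tends to $+\infty$ if $\nu>D+4$, is bounded if $\nu=D+4$, and tends to $-\infty$ if $\nu<D+4$.*

The proof is in Appendix D. The Gaussian flow is therefore coercive whenever any diffusion can be. Its growth is too slow for convexity, however, and for $D>\nu$ its loss is unbounded below on every data set.

The example $\nu=5$, $D=1$ lies exactly on the threshold of the manual diffusion. That loss, which Gong and Li describe as convex, is bounded. It is thus not convex on the whole line unless it is constant.

### 3.5. Training with a frozen diffusion

Gong and Li also consider differentiating the loss while holding the $\theta$ inside $m$ fixed. With step size $\eta>0$, this gives

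$$
\theta_{t+1}=\theta_t+\frac\eta n\sum_{i=1}^n\psi(x_i-\theta_t),\qquad \psi_j=\frac{\nabla\cdot(pA\nabla s_j)}{p}. \tag{7}
$$

**Proposition 3.3.** *Consider the Student-t model.*

*(a) Use the Gaussian flow with any $\nu$ and $D$, or the manual diffusion with $\nu>D$. There is $r_0$ such that, for every data set and step size, $|\theta_0|>r_0+\max_i|x_i|$ implies $|\theta_t|\to\infty$.*

*(b) For every $\nu$ and $D$, there is a smooth diffusion with $\psi=-s$. For this diffusion, (7) is exactly gradient ascent on the average log-likelihood.*

*(c) If $D=1$, every flow has $\psi(x)<0$ at arbitrarily large $x$. An observation at such a distance pushes $\theta$ away from itself.*

The proof is in Appendix D. The recovery from distant starting points reported for the two designs therefore relies on differentiating through the diffusion.

## 4. Conclusion

For a diffusion that moves with the location parameter, integrability against $\sqrt p$ limits the growth of the DSM loss. For radially unimodal models and increasing radial losses, it is the only restriction. Flows reach this limit in dimension at least two, while radial and autoregressive flows can fall far short of it.

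Our results concern the shape of the loss and do not address variance. They also do not cover diffusions with an arbitrary dependence on $\theta$. The flow of Theorem 3.2(b) is an existence result, and a practical architecture with the same effect remains to be found.

## A. Proof of Theorem 3.1(b)

Suppose $f$ is continuous and radial, $f/\sqrt p$ is nonincreasing in $r$ with limit zero, and $\rho f$ is integrable. The sets $\{f/\sqrt p>t\}$ are centred balls, and (2) holds on every such ball. By Fubini's theorem,

$$
\int\rho f\,dx=\int_0^\infty\int_{\{f/\sqrt p>t\}}\rho\sqrt p\,dx\,dt\le0. \tag{8}
$$

We construct such an $f$ as a mixture of translates of $p$, with mixing weights that approach a function comparable to $\sqrt p$.

**The weights.** Put $\kappa(x)=-x\cdot s(x)=\alpha r^2/\langle x\rangle^2$. This function is bounded, and $\mathbb E\kappa(X)=D$. Let $\epsilon=\min(1,\nu)/2$, so that $\mathbb E|X|^\epsilon<\infty$. For $M\ge1$, define

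$$
\mu(x)=\langle x\rangle^{-\alpha/2}\big(1+\langle x\rangle^{-\epsilon/2}\big)\langle x/M\rangle^{-\alpha/2},\qquad \dot\mu=x\cdot\nabla\mu.
$$

Constants below do not depend on $M$ unless indicated. Assume for now that $r\ge1$, and put $d=\min(r,M)$. Differentiation gives

$$
\frac{\dot\mu}{\mu}+\frac\kappa2=-\frac\epsilon2\,\frac{r^2}{\langle x\rangle^2}\,\frac{\langle x\rangle^{-\epsilon/2}}{1+\langle x\rangle^{-\epsilon/2}}-\frac\alpha2\,\frac{r^2}{M^2+r^2}\le-c\,d^{-\epsilon/2}. \tag{9}
$$

**The effect of convolution.** We claim that, for $g\in\{\mu,\dot\mu\}$,

$$
\mathbb E|g(x-X)-g(x)|\le Cd^{-\epsilon}\mu(x). \tag{10}
$$

Both choices satisfy $|g(y)|+\langle y\rangle|\nabla g(y)|\le C\mu(y)$. Also $\mu(y)\le C\mu(x)$ whenever $|y|\ge r/2$. There are three contributions to (10).

1. On $|X|\le r/2$, the mean value theorem gives at most $C\mu(x)\,\mathbb E\min(|X|/r,1)\le Cr^{-\epsilon}\mu(x)$.
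2. On $|X|>r/2$, consider the term $g(x)$, and the term $g(x-X)$ restricted to $|x-X|\ge r/2$. They give at most $C\mu(x)\,\mathbb P(|X|>r/2)\le Cr^{-\epsilon}\mu(x)$.
3. The term $g(x-X)$ on $|x-X|<r/2$ gives at most $Cr^{-\alpha}\int_{|y|<r}\mu$. Since $\mu(y)\asymp\langle y\rangle^{-\alpha}\min(\langle y\rangle,M)^{\alpha/2}$, this is at most
$$
Cr^{-\alpha}d^{\alpha/2-\epsilon}\int\langle y\rangle^{\epsilon-\alpha}dy\le Cd^{-\epsilon}\mu(x).
$$

This proves (10).

**Monotonicity.** Let $f_0=\mu*p$. Writing $x=(x-X)+X$ and integrating by parts,

$$
x\cdot\nabla f_0(x)=\mathbb E\,\dot\mu(x-X)+\mathbb E\big[(D-\kappa(X))(\mu(x-X)-\mu(x))\big].
$$

By (9) and (10),

$$
x\cdot\nabla f_0+\tfrac12\kappa f_0\le\big(-cd^{-\epsilon/2}+Cd^{-\epsilon}\big)\mu\le0
$$

once $r$ and $M$ both exceed a constant $r_0$.

For $r\le r_0$, the left side is at most $Cr^2$, because $f_0$ is radial and $f_0,\nabla^2f_0$ are bounded uniformly in $M$. On the other hand, $x\cdot\nabla p+\frac12\kappa p=-\frac12\kappa p$. This is nonpositive everywhere and at most $-cr^2$ for $r\le r_0$.

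Hence there is $K$, independent of $M\ge r_0$, such that $f=f_0+Kp$ satisfies $x\cdot\nabla f+\frac12\kappa f\le0$ everywhere. Equivalently, $f/\sqrt p$ is nonincreasing. By (10), $f\le C_Mp$. Thus (8) and Fubini's theorem apply and give

$$
\int L\mu\,dz\le-KL(0).
$$

The function $L$ is continuous by dominated convergence, and $L_-$ has compact support. As $M\to\infty$, $\mu$ increases to a limit between $\langle z\rangle^{-\alpha/2}$ and $2\langle z\rangle^{-\alpha/2}$. Monotone convergence finishes the proof. ∎

## B. Proof of Theorem 3.2(b)

Let $\rho=\ell-C_\ell$ be the target, and keep $v,W,w,R,T_0$ from Section 3.2. Fix $r_1>0$ such that $\rho>0$ on $[r_1,\infty)$. On this interval put $h=\rho/u$ and $J=uv$. Both are positive, $W'=-hJ$, and $W$ decreases to zero.

Let $S$ be the unit sphere, with uniform probability measure $d\xi$. Fix a smooth function $\chi:S\to[0,1]$ of the first coordinate, equal to $0$ for $z_1\le-1/2$ and to $1$ for $z_1\ge1/2$. A *control* is a smooth function $\omega:[r_1,\infty)\to(0,1)$ that equals $1/2$ near $r_1$. Put

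$$
a=\omega\chi+(1-\omega)(1-\chi).
$$

We first show that every control gives a diffeomorphism onto an open set, with loss $\rho$. We then choose the control so that this set is $\mathbb R^D$.

**Step 1: an evolution equation.** The unknowns are a function $g(r,\cdot)\in\operatorname{span}\{1,\chi\}$ on $S$, points $z(r,\xi)\in S$, and weights $F(r,\xi)>0$. They solve

$$
\partial_rg=\lambda a,\qquad \partial_rz=-\lambda\,\frac{a\nabla g}{1+|\nabla g|^2}(r,z),\qquad \partial_rF=-h\lambda^2B^2F, \tag{11}
$$

where $\nabla$ is the spherical gradient and

$$
B=\frac{e^ga}{\sqrt{1+|\nabla g|^2}}(r,z),\qquad \lambda(r)=\left(\frac{J}{\int B^2F\,d\xi}\right)^{1/2}.
$$

The initial values at $r_1$ are $g=\log R(r_1)$, $z=\xi$ and $F=W(r_1)$.

Extend $\chi$ to $\mathbb R^D\setminus\{0\}$ as a homogeneous function of degree zero. Then (11) is a smooth ODE for $(g,z,\log F)$ in an open subset of the Banach space $\mathbb R^2\times C(S;\mathbb R^D)\times C(S)$, and it preserves $|z|=1$. Since $\partial_r\int F=-hJ=W'$, we have

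$$
\int F(r,\xi)\,d\xi=W(r). \tag{12}
$$

The solution exists for all $r\ge r_1$. To see this, fix a bounded interval, on which $a\ge c$, and put $\Lambda=\int_{r_1}^r\lambda$. Then $g\ge\log R(r_1)+c\Lambda$ and $|\nabla g|\le C\Lambda$, so $B$ is bounded below. By (12), $\lambda$ is bounded above. Hence $g$, $B$ and $\log F$ stay bounded, and the solution remains in a region where the ODE is Lipschitz.

The functions $\lambda$ and $g$ are smooth. The maps $z(r,\cdot)$ are generated by a smooth vector field on $S$, so they form a smooth family of diffeomorphisms. It follows that $F$ is smooth as well.

**Step 2: the map and its loss.** Put $Y(r,\xi)=e^{g(r,z)}z$ with $z=z(r,\xi)$. By (11),

$$
\partial_rY=\lambda e^ga\,\frac{z-\nabla g}{1+|\nabla g|^2}.
$$

This vector has length $\lambda B$. It is orthogonal to the surface $Y(r,S)$, whose tangent vectors are $(\nabla g\cdot t)z+t$ with $t\perp z$.

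The function $j=\lambda^2B^2F/J$ is smooth and positive, and $\int j\,d\xi=1$. Near $r_1$, where $a=1/2$, the solution has $z=\xi$, $F=W$ and $\lambda B=w^{-1/2}$. There $j=1$ and $Y=R(r)\xi$.

Following Moser (1965), let $\phi$ be the mean-zero solution of $\Delta_S\phi=-\partial_rj$. It exists because $S$ is compact and connected for $D\ge2$. The diffeomorphisms generated by $\nabla\phi/j$ push $d\xi$ forward to $j\,d\xi$. Their inverses $\Phi_r$ have Jacobian $j(r,\cdot)$ and equal the identity near $r_1$. Define

$$
T=T_0\ \text{ on }|x|\le r_1,\qquad T(r\Phi_r(\xi))=Y(r,\xi)\ \text{ for }r\ge r_1.
$$

Since $\partial_rg>0$, the map $T$ is a smooth diffeomorphism onto its image. The image is $\mathbb R^D$ if $\min_Sg(r,\cdot)\to\infty$.

Use the coordinates $x=r\Phi_r(\xi)$. Lebesgue measure is a constant multiple of $r^{D-1}j\,dr\,d\xi$. The metric $A^{-1}=\nabla T^\top\nabla T$ has $dr^2$ coefficient $\lambda^2B^2$ and no mixed terms. Thus $As=-u(\lambda B)^{-2}\partial_r$, and

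$$
\frac{\nabla\cdot(\sqrt p\,As)}{\sqrt p}=-\frac1{vj}\,\partial_r\!\left(\frac{Jj}{\lambda^2B^2}\right)=-\frac{\partial_rF}{vj}=\frac{hJ}{v}=\rho.
$$

So the loss of $T$ is exactly the target, for every control.

**Step 3: expanding one side.** Take a state reached at some $r_k\ge r_1$, and continue (11) with the constant value $\omega=1-\varepsilon$, where $0<\varepsilon<1/4$. We claim that, for small $\varepsilon$, the function $\tau(r)=\int_{r_k}^r\lambda$ reaches $1$ at a finite $r$.

Suppose that $\tau<1$ for all $r\ge r_k$. Constants in this step may depend on the state at $r_k$, but not on $\varepsilon$. The function $g$ stays bounded in $C^1(S)$. Along each trajectory, (11) gives $|\partial_r[a(z)]|\le C\lambda a(z)$. Hence

$$
B(r,\xi)\asymp a_0(\xi):=a(z(r_k,\xi)).
$$

With $\sigma(r)=\int_{r_k}^rh\lambda^2$, it follows that

$$
F\ge c\exp(-C\sigma a_0^2). \tag{13}
$$

On a fixed set of positive measure we have $a_0=\varepsilon$. So (12) and (13) give $W\ge c\exp(-C\sigma\varepsilon^2)$. Because $W\to0$, there is $r^*$, independent of $\varepsilon$, with $\sigma(r^*)\ge\varepsilon^{-2}$.

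Consider those $r\le r^*$ for which $16\le\sigma\le\varepsilon^{-2}$. The function $a$ is uniformly Lipschitz in $z_1$, and it passes from $\varepsilon$ to $1-\varepsilon$ on $[-1/2,1/2]$. Since $z(r_k,\cdot)$ is a diffeomorphism, the set

$$
\{\xi:\sigma^{-1/2}\le a_0(\xi)\le2\sigma^{-1/2}\}
$$

has measure at least $c\sigma^{-1/2}$. On this set $B^2F\ge c/\sigma$ by (13). Therefore $\int B^2F\ge c\sigma^{-3/2}$.

The functions $J$ and $h$ are bounded on $[r_k,r^*]$. We conclude that $\lambda\le C\sigma^{3/4}$ and

$$
\tau'=\frac{\sigma'}{h\lambda}\ge c\,\sigma^{-3/4}\sigma'.
$$

Integration gives $\tau(r^*)\ge c(\varepsilon^{-1/2}-2)$. For small $\varepsilon$ this contradicts $\tau<1$, which proves the claim.

**Step 4: alternating the sides.** When $\tau$ reaches $1$, the function $g$ has increased by $a\ge\chi/2$. The same argument with $\omega=\varepsilon$ gives an increase of at least $(1-\chi)/2$. We alternate these two stages, choosing a new $\varepsilon$ each time. Each stage is continued until some $r_{k+1}\ge r_k+1$, which only increases $g$ further.

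Before passing to the next stage, replace the jump of $\omega$ at $r_k$ by a smooth monotone transition on a short interval after $r_k$, constant near both ends. The bounds of Step 1 are uniform for controls with values in a compact subset of $(0,1)$. By Gronwall's inequality, the solution on $[r_k,r_{k+1}]$ therefore depends continuously on the control in $L^1$. A short enough transition changes $g(r_{k+1},\cdot)$ by at most $1/8$.

This inductively defines a smooth control. Every two consecutive stages increase $g$ by at least $1/2-2/8=1/4$ everywhere. Hence $T$ is onto $\mathbb R^D$. ∎

## C. Proofs of Proposition 3.1 and Theorem 3.4

**Proposition 3.1.** Put $V=-\log p$ and $H(r)=-\log\mathbb P(N(X)>r)$. The open unit ball centred at $(r+1)e_1$ lies in $\{N>r\}$, so $H(r)\le V(r+2)+C$. Theorem 3.3 and Tonelli's theorem give

$$
\infty=\sum_{k\ge k_0}r_k^{-\beta/2}\le\frac\beta2\int_{r_{k_0}}^\infty H(r)\,r^{-1-\beta/2}dr.
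$$

This proves that (6) is necessary for both kinds of flow.

Conversely, assume (6). Then $ru(r)\to\infty$, since otherwise $V=O(\log r)$. Thus Theorem 3.2(a) applies to $\ell=\langle x\rangle^\beta$. For $t\ge r$, monotonicity of $ru$ gives

$$
\sqrt{p(t)}\le\sqrt{p(r)}\,(t/r)^{-ru(r)/2}.
$$

By (4), for large $r$ we have $W\le Cr^\beta v/u$, and so $w^{-1/2}\ge cur^{-\beta/2}$. Since $V'=u$, Tonelli's theorem turns (6) into $\int_1^\infty ur^{-\beta/2}dr=\infty$. Hence $R(\infty)=\infty$, and (5) is a flow. ∎

**Theorem 3.4.** A convex coercive function is at least $c|x|-C$, and a strongly convex function is at least $c|x|^2-C$. Also $\int\langle x\rangle^\beta\sqrt p$ is finite exactly when $\nu>D+2\beta$. Taking $\beta=0,1,2$ in Theorem 3.1 shows that the three thresholds are necessary in every row.

For the first two rows, apply Theorem 3.2 to $\ell=\log^2(1+r^2)$, $\ell=\langle x\rangle$ and $\ell=\langle x\rangle^2$. In each case $L$ inherits the required property from $\rho$.

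For the last row and the final assertion, note that $H(r)=\nu\log r+O(1)$ for both choices of $N$. Thus $\log r_k\asymp k$, and Theorem 3.3 excludes every $\gamma>2$. In particular, it excludes linear growth. If $\nu>D$ and $\ell=\log^2(1+r^2)$, then (4) gives $w\asymp r^2\log^2r$ for large $r$. So (5) is a flow, and both $\rho$ and $L$ are coercive.

It remains to attain the last two entries of the third row. Let $\beta\in\{1,2\}$ and $\nu>D+2\beta$. Take $w$ from (4) for $\ell=\langle x\rangle^\beta$, so that $w\asymp r^{\beta+2}$ for large $r$. Its population loss satisfies $\nabla^2L\succeq c\langle z\rangle^{-3}I$ if $\beta=1$, and $\nabla^2L=2I$ if $\beta=2$.

Put $\tilde w=(1-\varphi)w$ with $\varphi=\sum_{k\ge1}\varphi_k$. Here $\varphi_k$ is a smooth unimodal bump with values in $[0,1)$, supported in $[k,k+\delta_k]$, where $\delta_k<1$. For any choice of widths, the bumps can be taken so close to $1$ that $\int_k^{k+\delta_k}\tilde w^{-1/2}\ge1$. Then $\tilde w$ defines a radial flow through (5).

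By (3), its loss is $\tilde\rho=(1-\varphi)\rho+uw\varphi'$. This is $p$-integrable, because $\int|\varphi_k'|\le2$ and $\sum_kk^{\beta-\nu}<\infty$. Integration by parts on each shell gives

$$
\tilde L(z)-L(z)=-\int\varphi w\left[\tfrac12|s(x)|^2p(x+z)-s(x)\cdot\nabla p(x+z)\right]dx.
$$

The function $p(x+z)$ and its derivatives up to order three are bounded by $C\langle x\rangle^\alpha\langle z\rangle^{-\alpha}$. Given $\varepsilon>0$, small enough widths $\delta_k$ therefore bound $\tilde L-L$ and its Hessian by $\varepsilon\langle z\rangle^{-\alpha}$. Since $\alpha>3$, a small $\varepsilon$ preserves coercivity and the lower bounds on the Hessian. ∎

## D. Proofs of Propositions 3.2 and 3.3

Suppose $A$ has radial eigenvalue $w(r)$ and tangential eigenvalue $w_\perp(r)=O(w(r))$, and that $rw'/w\to k$. Let $f_X\propto r^{D-1}p$ be the density of $|X|$. The coordinates of $x/r$ are spherical harmonics with eigenvalue $-(D-1)$. Hence $\psi(x)=\psi_r(r)x/r$, where

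$$
\psi_r=-\frac{(f_Xwu')'}{f_X}+(D-1)\frac{w_\perp u}{r^2}. \tag{14}
$$

As $r\to\infty$, we have $ru\to\alpha$, $ru'/u\to-1$, $ru''/u'\to-2$ and $rf_X'/f_X\to-\nu-1$. Equations (3) and (14) give

$$
\rho=\frac{\alpha w}{r^2}\left(\frac{\nu-D}2+2-k+o(1)\right), \tag{15}
$$

$$
\psi_r=\frac{\alpha w}{r^3}\left(k-\nu-3+(D-1)\frac{w_\perp}w+o(1)\right). \tag{16}
$$

For the manual diffusion, $k=4$ and $w_\perp=w$.

For the Gaussian flow, let $Z\sim\mathcal N(0,I)$, and let $f_Z(R)\propto R^{D-1}e^{-R^2/2}$ be the density of $|Z|$. The two tails

$$
\mathbb P(|X|>r)\sim rf_X(r)/\nu,\qquad \mathbb P(|Z|>R)\sim f_Z(R)/R
$$

are equal at $R=R(r)$. Thus $R^2\sim2\nu\log r$ and $R'=f_X(r)/f_Z(R)\sim\nu/(rR)$. Consequently

$$
w=(R')^{-2}\sim\frac2\nu r^2\log r,\qquad w_\perp=\frac{r^2}{R^2}=o(w),
$$

$$
\frac{rw'}w=2rR'\left(\frac{D-1}R-R\right)-\frac{2rf_X'}{f_X}\longrightarrow2.
$$

**Proposition 3.2.** Substitute these values in (15). For the Gaussian flow, the statement about $L$ follows by dominated convergence, since $|\rho|\le C\log(2+r)$. For the manual diffusion with $\nu=D+4$, the loss is an even rational function of $r$ that is $o(r^2)$. It is therefore bounded. ∎

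**Proposition 3.3(a).** The bracket in (16) tends to $-\nu-1$ for the Gaussian flow, and to $D-\nu$ for the manual diffusion. So $\psi_r<0$ beyond some radius $r_0$.

If $|\theta|>r_0+\max_i|x_i|$, then $|x_i-\theta|>r_0$ and $\theta\cdot(x_i-\theta)<0$. Hence $\theta\cdot\psi(x_i-\theta)>0$ for every $i$, and each step of (7) increases $|\theta_t|^2$. The increase is bounded below on every compact subset of $\{|\theta|\ge|\theta_0|\}$. Thus $|\theta_t|\to\infty$.

**Proposition 3.3(b).** For $D=1$, extend $u=-s$ to an odd function on the line and take

$$
w(x)=\frac{p(x)-p(1)}{p(x)u'(x)}.
$$

Both $p-p(1)$ and $u'=\alpha(1-x^2)/(1+x^2)^2$ have simple zeros at $\pm1$, and they have the same sign elsewhere. So $w$ is smooth and positive, and $\psi=-(pwu')'/p=-s$.

For $D\ge2$, direct differentiation shows that $A=I$ gives $\psi=-qs$, where

$$
q=\frac{D-\nu-4}{\langle x\rangle^2}+\frac{2(\alpha+4)}{\langle x\rangle^4}
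$$

is smooth and bounded. Choose $\varepsilon>0$ with $\varepsilon q<1$ everywhere, and set

$$
A=\varepsilon I+\frac{1-\varepsilon q}{D-1}\big(r^2I-xx^\top\big).
$$

This matrix is smooth and positive definite, so $m=A^{1/2}$ is a diffusion. By (14), $\psi=-\varepsilon qs-(1-\varepsilon q)s=-s$.

**Proposition 3.3(c).** Let $w=(T')^{-2}$. The function $pwu'$ is negative for $x>1$, and its derivative is $-p\psi$. If $\psi\ge0$ for all large $x$, then $pwu'\le-c$ there. This gives $w\ge cx^{\alpha+2}$, so $|T'|$ is integrable at $+\infty$. Then $T$ is not onto $\mathbb R$, a contradiction. ∎
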